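# Size-Independent Convergence of Separable Model Predictive Control without Redundant Couplings

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well conditioned the separable model predictive control method of Shorinwa and Schwager can be on their transceiver alignment problem. There, $N$ agents in $\mathbb R^d$ are tied by scalar couplings $e^{\mathsf T}(x_i-x_j)=b$, and at least $d(N-1)$ couplings are needed to fix all relative positions. For every fixed finite set of admissible normals and every fixed degree bound of at least $2d+1$, we find the largest possible spectral gap, up to constant factors, as a function of $N$ and the number $r$ of redundant couplings. If some normal lies outside the span of the others, the gap is $\Theta(\min\{1,(r+1)/N\})$. Otherwise it is $\Theta(1)$ even when $r=0$. For leader–follower networks, it is $\Theta(1/N)$ if the set of normals has a unimodular component and $\Theta(1)$ if it does not. With fully actuated agents, smooth strongly convex costs, and no local inequality constraints, the constant-gap networks give a linear convergence rate independent of $N$. In the other cases, every network admits an instance requiring $\Omega(\sqrt{N/(r+1)})$ iterations for every value of the method's penalty parameter. The construction also yields minimally rigid graphs of bounded degree whose rigidity eigenvalue stays bounded away from zero, in every dimension $d\ge2$.**

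***Index Terms*— distributed model predictive control, separable optimization, spectral gap, network design, rigidity.**

## I. Introduction

In the separable method SOD-MPC of Shorinwa and Schwager [1], each agent optimizes only its own trajectory and sends its neighbors the values of its coupling functions. For smooth strongly convex problems, the method converges linearly, at a rate governed by the smallest nonzero singular value of the coupling Jacobian. In the convex benchmark of [1], each link carries one scalar constraint $e_{ij}^{\mathsf T}(x_i-x_j)=0$, so an agent sends one number where a copy-based method sends a whole state.

This guarantee does not say how the rate scales with the number of agents. One can make it independent of $N$ by coupling the agents along an expander graph, but this introduces a number of redundant constraints proportional to $N$. Redundancy has a price: the multipliers are no longer unique, and almost every perturbation of the prescribed offsets makes the problem infeasible. If links equate whole states, a network without redundancy is a tree, and a tree of bounded degree has spectral gap $O(1/N)$. Thus, with such links, one cannot have independent constraints, bounded degree, and a size-independent rate together.

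We show that scalar couplings can provide all three, and we characterize the sets of normals for which they do. In the plane, two directions behave like a tree. Three directions give a constant gap without redundancy, but never in a leader–follower network. Four directions give a constant gap even in a leader–follower network.

### Contributions

- For every finite set of normals in which each normal lies in the span of the others, we construct networks of every size with exactly $d(N-1)$ couplings, degree at most $2d+1$, and constant spectral gap (Theorem 1).
- We determine the optimal gap up to constants for every finite spanning set of normals and every fixed degree bound of at least $2d+1$, both for general networks with given redundancy and for leader–follower networks (Theorem 2). This gives upper and lower bounds on the iterations of SOD-MPC (Corollary 1).
- For line-of-sight normals in dimension $d\ge2$, we obtain an infinite family of bounded-degree minimally rigid graphs with constant rigidity eigenvalue (Theorem 3).

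## II. Related Works

SOD-MPC builds on the separable form of the alternating direction method of multipliers (ADMM) in [2]. Linear convergence of consensus ADMM was proved in [3], and its dependence on the graph is studied in [4], [5]. Our Lemma 1 adapts the argument of [1], [3] and the monotonicity of the residual from [6]. It serves to convert statements about the gap into statements about iterations.

Scalar couplings define a matrix-weighted Laplacian with weights of rank one. Such Laplacians appear in consensus [7], and their expansion is studied in [8]. Whether generic normals fix all relative positions is decided by a spanning-tree packing condition [9], which gives no bound on the gap.

The closest quantitative results concern normals along the lines between agents. The gap is then the normalized rigidity eigenvalue (see [10], [11]). Lew, Nevo, Peled, and Raz [12] constructed $(2d+1)$-regular graphs with constant gap, which have about $N/2$ redundant edges. They also showed that a generalized star is minimally rigid and has constant gap, but its maximum degree is $N-1$. Theorem 3 removes both the redundancy and the large degree. We know of no earlier classification by the set of admissible normals.

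Our construction borrows several ideas. Performing arithmetic with geometric constraints goes back to von Staudt and Kempe, and Kyng and Zhang [13] use planar trusses to encode linear systems. Alternating replication with error suppression is von Neumann's idea for reliable computation [14], and expanders serve this purpose in noisy broadcasting [15]. Spreading degrees by subdivision is used in [12]. Our leader–follower networks are analogous to acyclic minimally persistent formations [16].

Sections III and IV fix the notation and the problem. Section V constructs the networks, and Section VI shows that they are optimal up to constants. Section VII treats examples and line-of-sight couplings, and Section VIII concludes. The lemmas are proved in the Appendix.

## III. Preliminaries and Notation

A *direction set* $\mathcal D$ is a finite set of pairwise non-parallel unit vectors that spans $\mathbb R^d$. Bases are always drawn from $\mathcal D$.

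**Definition 1** (Components)**.** *The components of $\mathcal D$ are the classes of the finest partition $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_p$ for which $\mathbb R^d=\bigoplus_a\operatorname{span}\mathcal D_a$. A component is a singleton if it consists of one vector, that is, a vector outside the span of all the others.*

Given a basis, join two of its vectors if some member of $\mathcal D$ has nonzero coordinates at both. We call this the *exchange graph* of the basis. Its connected components are the intersections of the basis with the $\mathcal D_a$.

**Definition 2** (Unimodular Component)**.** *A component is unimodular if its vectors can be rescaled so that each of them has integer coordinates in every basis of their span. In particular, a singleton is unimodular.*

We use two published facts.

**Fact 1** ([17], [18]; see [19, Ch. 6])**.** *If a component is not unimodular, then its span has a basis, and it has two further vectors, whose coordinates at some two basis positions form a nonsingular $2\times2$ matrix with no zero entry.*

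In matroid terms, a real vector configuration with no $U_{2,4}$ minor is regular and can be rescaled to a unimodular one.

**Fact 2** ([20], [21])**.** *There is $\gamma>0$ such that, for every even $n\ge2$, some $3$-regular multigraph $H_n$ on $n$ vertices has second-smallest Laplacian eigenvalue at least $\gamma$.*

The letters $c$ and $C$ denote positive constants that depend only on $\mathcal D$ and on the degree bound in force. We write $a\asymp b$ when $cb\le a\le Cb$. We let $\kappa>0$ be the minimum over all bases of the smallest eigenvalue of $\sum_e ee^{\mathsf T}$.

## IV. Problem Formulation

### Coupling Graph

A *network* is a loopless multigraph on $N\ge2$ agents. Each edge $(i,j)$ is a scalar *coupling* and carries a normal $e_{ij}\in\mathcal D$. Parallel edges form a vector-valued coupling in the sense of [1]. A *full link* consists of $d$ parallel couplings whose normals form a basis. The *degree* of an agent is its number of couplings, which is also the number of scalars it sends per stage and iteration.

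For $x\in(\mathbb R^d)^N$, define
$$
(Jx)_{ij}=e_{ij}^{\mathsf T}(x_i-x_j),\qquad(\bar Jx)_{ij}=e_{ij}^{\mathsf T}(x_i+x_j).
$$
We call the entries of $Jx$ *residuals*. If all degrees are at most $\Delta$, then $\|J\|^2,\|\bar J\|^2\le2\Delta$.

**Definition 3** (Gap and Redundancy)**.** *A network is locked if $Jx=0$ implies $x_1=\dots=x_N$. Its gap is the largest $\lambda$ such that*
$$
\lambda\min_{g\in\mathbb R^d}\sum_i\|x_i-g\|^2\le\|Jx\|^2\quad\text{for all }x. \tag{1}
$$
*A locked network has $d(N-1)+r$ couplings for some $r\ge0$, called its redundancy.*

For a locked network, $\lambda$ is the smallest nonzero eigenvalue of $J^{\mathsf T}J$. We have $r=0$ exactly when $J$ has full row rank, so that $Jx=b$ is solvable for every $b$.

**Definition 4** (Leader–Follower Network)**.** *A network is leader–follower if its agents can be ordered so that each agent after the first has exactly $d$ couplings to earlier agents, with normals forming a basis.*

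Such a network is locked and has $r=0$.

### Control Problem

Agent $i$ has dynamics $x_{i,\tau+1}=A_{i,\tau}x_{i,\tau}+B_{i,\tau}u_{i,\tau}$ with $B_{i,\tau}$ invertible. Its cost over a horizon $\mathcal P$ is therefore a function $F_i$ of its predicted trajectory $y_i=(x_{i,1},\dots,x_{i,\mathcal P})$. We study
$$
\underset{y}{\text{minimize}}\ \ F(y)=\sum_iF_i(y_i)\quad\text{subject to}\quad e_{ij}^{\mathsf T}(x_{i,\tau}-x_{j,\tau})=b_{ij,\tau} \tag{2}
$$
for all couplings and $\tau=1,\dots,\mathcal P$. This is the alignment problem [1, (57)–(58)] for fully actuated agents, with offsets allowed.

We assume that (2) is feasible, that $\nabla F$ is $L_f$-Lipschitz, and that
$$
(\nabla F(y)-\nabla F(y'))^{\mathsf T}(y-y')\ge m_f\|y-y'\|^2,\qquad m_f>0.
$$
For quadratic stage costs with uniformly positive definite state weights, positive semidefinite input weights, and uniformly bounded weights, $A_{i,\tau}$, and $B_{i,\tau}^{-1}$, these constants do not depend on $N$ or $\mathcal P$.

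Let $J$ and $\bar J$ act stage by stage. The matrix $D=\frac12(J^{\mathsf T}J+\bar J^{\mathsf T}\bar J)$ is block diagonal, with block $\sum_je_{ij}e_{ij}^{\mathsf T}$ at agent $i$. The optimality condition of the local update [1, (26)] is
$$
\nabla F(y^{k+1})+J^{\mathsf T}q^k+2\rho Dy^{k+1}-\rho\bar J^{\mathsf T}\bar Jy^k-\rho J^{\mathsf T}b=0.
$$
Together with the dual update [1, (30)], SOD-MPC with penalty $\rho>0$ becomes
$$
\begin{aligned}
&\nabla F(y^{k+1})+J^{\mathsf T}q^{k+1}+\rho\bar J^{\mathsf T}\bar J(y^{k+1}-y^k)=0,\\
&q^{k+1}=q^k+\rho(Jy^{k+1}-b),
\end{aligned} \tag{3}
$$
started from $y^0=\arg\min F$ and $q^0=0$. We denote the solution of (2) by $y^\star$.

**Lemma 1** (Rate and Gap)**.** *Consider a locked network with degree at most $\Delta$ and gap $\lambda$.*

*(a) With $\omega^{-1}=\max\left\{\dfrac{L_f^2}{m_f\rho\lambda}+\dfrac{\Delta\rho}{m_f},\ \dfrac{4\Delta}{\lambda}\right\}$,*
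$$
\|y^{k+1}-y^\star\|^2\le\omega^{-1}(1+\omega)^{-k}\|y^0-y^\star\|^2.
$$

*(b) There is an instance of (2) with single-integrator agents, $\mathcal P=1$, $b=0$, $m_f=L_f=1$, and $y^0\ne y^\star$, such that for every $\rho>0$ and every $k$,*
$$
\|y^k-y^\star\|\ge\Big(1-k\sqrt{5\lambda/(2\kappa)}\Big)\|y^0-y^\star\|.
$$

*Proof.* See Appendix A. □

**Remark 1.** *Part (a) is essentially the linear rate of [1]. We rederive it because the second term of [1, (35)] contains $\sigma_{\min}(\bar{\mathcal J})$ where the argument requires $\sigma_{\max}(\bar{\mathcal J})$.*

## V. Network Synthesis

A tree has a small gap because one residual near the root displaces a large subtree relative to the remaining agents. We arrange instead that a residual decays into a common translation of the later levels, which (1) does not penalize. This requires agents whose states are averages of other states. We first obtain such averages without redundant couplings.

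### A. Gadgets

A *gadget* consists of input agents followed by a finite list of *followers*. Each follower has $d$ couplings to earlier agents of the gadget, with normals forming a basis. The last follower is the output.

The gadget *realizes* a linear map $\Phi$ if the output equals $\Phi$ of the inputs whenever all residuals vanish. One agent may serve as several inputs, and realizable maps are closed under composition. We define two sets of $d\times d$ matrices:
$$
\begin{aligned}
\mathcal S&=\{M:\ (a,b)\mapsto a+M(b-a)\text{ is realizable}\},\\
\mathcal R&=\{M:\ (a,b,b')\mapsto a+M(b-b')\text{ is realizable}\}.
\end{aligned}
$$
For a basis $e_1,\dots,e_d$ with dual basis $h_1,\dots,h_d$, we write $E_{\alpha\beta}=h_\alpha e_\beta^{\mathsf T}$.

**Lemma 2** (Realizable Operations)**.**

*(a) $\mathcal R$ is closed under sums, differences, and products. If $\Pi,S,\Pi'\in\mathcal S$ and $\Pi\Pi'=0$, then $\Pi S\Pi'\in\mathcal R$.*

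*(b) If $\mathcal D$ has no singleton component, then $I\in\mathcal R$.*

*(c) If $\mathcal D$ has no unimodular component, then for some basis $\mathcal R$ contains a matrix $\Theta=\sum_\alpha\theta_\alpha E_{\alpha\alpha}$ with $0<\theta_\alpha\le1/6$ for all $\alpha$.*

*Proof.* See Appendix B. □

### B. The Cascade

The network has levels $\ell=0,\dots,T$. Level $\ell$ contains $2^\ell$ distinguished agents, called *hubs*, whose states we collect in $z^\ell$. Each hub is the parent of two hubs in the next level. Let $U_\ell$ be the map that copies each parent's state to its two children, and let $\mathcal L_\ell$ be the Laplacian of $H_{2^\ell}$.

We impose one of two rules:
$$
z^\ell=U_\ell z^{\ell-1}-K(\mathcal L_\ell\otimes I)z^\ell, \tag{4}
$$
$$
z^\ell=(I-\mathcal L_\ell\otimes\Theta)^sU_\ell z^{\ell-1}. \tag{5}
$$
Here $K\ge3/\gamma$ is an integer, and the integer $s$ satisfies $(1-\gamma\theta_\alpha)^s\le1/4$ for every $\alpha$.

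The entry of the right side of (4) at hub $v$ is
$$
z_{\mathrm{parent}(v)}+K\sum_{w\sim v}(z_w-z_v),
$$
which is realizable when $I\in\mathcal R$. Each entry of the right side of (5) is an $s$-fold composition of maps $z_v+\Theta\sum_{w\sim v}(z_w-z_v)$, which are realizable when $\Theta\in\mathcal R$.

Since the graphs are $3$-regular, a single gadget serves all hubs under either rule, with five inputs for (4) and $4^s$ inputs for (5). We end this gadget with a full link between two followers. Then no loop arises in (4), where a hub is an input of its own gadget.

---
**Algorithm 1:** Cascade of Height $T$

Create one leader, the hub of level $0$.

**for** $\ell=1,\dots,T$ **do**

  Create $2^\ell$ hubs, indexed by the vertices of $H_{2^\ell}$.

  For each new hub, add a copy of the gadget whose output is that hub and whose inputs are the hubs prescribed by the chosen rule.

**end**

---

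Every agent except the leader contributes exactly $d$ couplings, so there are $d(N-1)$ in total. Each hub fills a bounded number of input positions, so the degrees are bounded by some $\Delta_0$ independent of $T$. Under rule (5), the network is leader–follower.

**Lemma 3** (Gap of the Cascade)**.** *Under either rule, the network of Algorithm 1 is locked and has gap at least $c$, uniformly in $T\ge1$.*

*Proof.* See Appendix C. □

The next lemma lowers the degree and adjusts the number of agents.

**Lemma 4** (Stretching)**.** *Suppose a locked network has $n$ agents, degree at most $\Delta_0$, and gap $\lambda$. For every $N$ with $(\Delta_0+1)n\le N\le4(\Delta_0+1)n$, there is a locked network with $N$ agents, degree at most $2d+1$, the same redundancy, and gap at least $c\lambda$. If the original network is leader–follower, so is the new one.*

*Proof.* See Appendix D. □

**Theorem 1** (Constant Gap without Redundancy)**.** *Suppose $\mathcal D$ has no singleton component. For every $N\ge2$, there is a locked network with $N$ agents, exactly $d(N-1)$ couplings, degree at most $2d+1$, and gap at least a positive constant depending only on $\mathcal D$. If $\mathcal D$ has no unimodular component, the network can be chosen leader–follower.*

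*Proof.* By Lemma 2, rule (4) is available under the first hypothesis and rule (5) under the second. If the gadget has $G$ followers, the cascade has $N_T=1+G(2^{T+1}-2)$ agents, and $N_{T+1}\le3N_T$ for $T\ge1$. Lemmas 3 and 4 therefore cover all $N\ge(\Delta_0+1)N_1$. For the finitely many smaller $N$, use a path of full links. □

## VI. Limits on the Convergence Rate

Both hypotheses of Theorem 1 are necessary. The first obstruction is a small cut. The second is arithmetic: along unimodular normals, a leader–follower network propagates lattice displacements to lattice displacements, so it cannot attenuate them gradually.

**Lemma 5** (Singleton Obstruction)**.** *If $\mathcal D$ has a singleton component, every locked network with degree at most $\Delta$ and redundancy $r$ has*
$$
\lambda\le\frac{2\Delta(r+1)}{N-1}.
$$

*Proof.* See Appendix E. □

**Lemma 6** (Unimodular Obstruction)**.** *If $\mathcal D$ has a unimodular component, every leader–follower network with degree at most $\Delta$ has $\lambda\le C/N$.*

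*Proof.* See Appendix F. □

**Lemma 7** (Matching Networks)**.** *For every $\mathcal D$, $N\ge2$, and $r\ge0$, there is a locked network with $N$ agents, degree at most $2d+1$, redundancy at most $r$, and gap at least $c\min\{1,(r+1)/N\}$. For $r=0$, it can be chosen leader–follower.*

*Proof.* See Appendix G. □

Fix $\Delta\ge2d+1$. Let $\Lambda(N,r)$ be the largest gap of a locked network with $N$ agents, degree at most $\Delta$, and redundancy at most $r$. Let $\Lambda_{\rm LF}(N)$ be the largest gap of a leader–follower network with $N$ agents and degree at most $\Delta$.

**Theorem 2** (Optimal Gap)**.** *For all $N\ge2$ and $r\ge0$, with constants depending only on $\mathcal D$ and $\Delta$,*
$$
\Lambda(N,r)\asymp
\begin{cases}
\min\{1,(r+1)/N\}&\text{if }\mathcal D\text{ has a singleton component},\\
1&\text{otherwise},
\end{cases}
$$
$$
\Lambda_{\rm LF}(N)\asymp
\begin{cases}
1/N&\text{if }\mathcal D\text{ has a unimodular component},\\
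1&\text{otherwise}.
\end{cases}
$$

*Proof.* The upper bounds follow from Lemmas 5 and 6 and from $\lambda\le2\Delta$. The lower bounds follow from Theorem 1 and Lemma 7. □

**Corollary 1** (Iterations of SOD-MPC)**.** *Consider problem (2) under the assumptions of Section IV.*

*(a) Fix $\rho>0$ and $\varepsilon\in(0,1/2]$. On the networks of Theorem 1, SOD-MPC reduces its initial error by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The constant depends only on $\mathcal D$, $m_f$, $L_f$, and $\rho$, and all offsets $b$ are feasible.*

*(b) If $\mathcal D$ has a singleton component, every locked network with degree at most $\Delta$ and redundancy $r$ has an instance on which halving the error takes at least $c\sqrt{N/(r+1)}$ iterations, for every $\rho>0$.*

*(c) If $\mathcal D$ has a unimodular component, every leader–follower network with degree at most $\Delta$ has an instance on which halving the error takes at least $c\sqrt N$ iterations, for every $\rho>0$.*

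*Proof.* Combine Lemma 1 with Theorems 1 and 2. □

**Remark 2** (Optimal Degree)**.** *For leader–follower networks, the degree $2d+1$ in Theorem 1 cannot be lowered. With degree at most $2d$, at most $2dk-2d(k-1)=2d$ couplings leave the first $k$ agents. Translating the first $\lfloor N/2\rfloor$ agents in (1) then gives $\lambda\le8d/(N-1)$.*

**Remark 3** (Scope)**.** *Parts (b) and (c) of Corollary 1 concern SOD-MPC with unit normals and a common penalty, as in (3). They do not cover link-dependent penalties or other algorithms. Theorem 2, however, is a statement about the constraints themselves. When $r=0$, some offset vector $b$ of unit norm forces $\|x\|\ge\lambda^{-1/2}$ for every solution of $Jx=b$, however that solution is computed.*

## VII. Examples

### A. Normals in General Position

Let $d\ge2$, and suppose every $d$ members of $\mathcal D$ are linearly independent. In the plane, this is automatic.

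If $|\mathcal D|=d$, all components are singletons. If $|\mathcal D|=d+1$, we can rescale the vectors so that one is the sum of the others, which gives a single unimodular component.

If $|\mathcal D|\ge d+2$, there is a single component, and it is not unimodular. Indeed, unimodularity would give all bases the same determinant up to sign. Two vectors outside a basis would then have all coordinates equal to $\pm1$ and all $2\times2$ minors equal to $\pm1$, which is impossible.

Theorem 2 gives the following optimal gaps.

| Number of directions | Any network with $r=0$ | Leader–follower network |
|---|---|---|
| $d$ | $\Theta(1/N)$ | $\Theta(1/N)$ |
| $d+1$ | $\Theta(1)$ | $\Theta(1/N)$ |
| at least $d+2$ | $\Theta(1)$ | $\Theta(1)$ |

The first row covers links that equate whole states. Allowing one more direction lowers the number of iterations needed to halve the error from $\Omega(\sqrt N)$ to $O(1)$, with the same number of couplings.

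### B. Line-of-Sight Couplings

Now give each agent a nominal position $p_i\in\mathbb R^d$, with adjacent agents at distinct positions, and set $e_{ij}=(p_i-p_j)/\|p_i-p_j\|$. Then $J$ is the normalized rigidity matrix.

Let $\mathcal M$ be the space of infinitesimal rigid motions $g(p)=\Omega p+t$, with $\Omega$ skew-symmetric. It has dimension $\binom{d+1}2$, and every field $x_i=g(p_i)$ lies in $\ker J$. The *rigidity eigenvalue* is the eigenvalue of $J^{\mathsf T}J$ in position $\binom{d+1}2+1$, counted from the smallest. Its supremum over positions is the $d$-dimensional algebraic connectivity $a_d$ of [11], [12].

**Theorem 3** (Minimally Rigid Networks)**.** *For every $d\ge2$, there are $\Delta_d$ and $c_d>0$ with the following property. For infinitely many $N$, there is a simple graph with $N$ vertices, exactly $dN-\binom{d+1}2$ edges, and degree at most $\Delta_d$, together with positions for which its rigidity eigenvalue is at least $c_d$. The graph is obtained from the complete graph $K_d$ by repeatedly adding a vertex joined to $d$ earlier vertices. In particular, it is minimally rigid and has $a_d\ge c_d$.*

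*Proof.* See Appendix H. □

Lemma 1(a) uses only the degree bound and the smallest nonzero eigenvalue of $J^{\mathsf T}J$. Hence SOD-MPC also has a size-independent rate on these networks.

## VIII. Conclusion

For alignment couplings of bounded degree, the best possible conditioning of SOD-MPC is determined by the linear dependencies among the admissible normals. A size-independent gap without redundant constraints is possible exactly when every normal lies in the span of the others. It is possible with a leader–follower network exactly when no component is unimodular.

Our constants are not optimized, and the gadgets can be large, so the results describe scaling and do not establish an advantage at a particular network size. Finding small gadgets and treating local inequality constraints are left open.

## IX. Appendix

### A. Proof of Lemma 1

(a) Choose $q^\star\in\operatorname{range}J$ with $\nabla F(y^\star)+J^{\mathsf T}q^\star=0$. Define
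$$
V_k=\rho^{-1}\|q^k-q^\star\|^2+\rho\|\bar J(y^k-y^\star)\|^2,
$$
and write $\tilde y=y^{k+1}-y^\star$ and $\delta^k=y^{k+1}-y^k$. By (3),
$$
\nabla F(y^{k+1})-\nabla F(y^\star)=-J^{\mathsf T}(q^{k+1}-q^\star)-\rho\bar J^{\mathsf T}\bar J\delta^k. \tag{6}
$$
Take the inner product with $2\tilde y$ and use $\rho J\tilde y=q^{k+1}-q^k$. Strong convexity gives
$$
V_k-V_{k+1}\ge2m_f\|\tilde y\|^2+\rho\|\bar J\delta^k\|^2. \tag{7}
$$

By feasibility, every $q^k$ lies in $\operatorname{range}J$. Thus (6) implies
$$
\lambda\|q^{k+1}-q^\star\|^2\le2L_f^2\|\tilde y\|^2+4\Delta\rho^2\|\bar J\delta^k\|^2.
$$
Together with $\|\bar J\tilde y\|^2\le2\Delta\|\tilde y\|^2$ and (7), this yields $V_{k+1}\le\omega^{-1}(V_k-V_{k+1})$. Hence $V_k\le(1+\omega)^{-k}V_0$.

Since $\nabla F(y^0)=0$, we have $\lambda\|q^\star\|^2\le L_f^2\|y^0-y^\star\|^2$. Therefore $V_0\le2m_f\omega^{-1}\|y^0-y^\star\|^2$. Finally, (7) gives $2m_f\|\tilde y\|^2\le V_k$.

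(b) Let $a$ be a unit eigenvector of $J^{\mathsf T}J$ with eigenvalue $\lambda$. Take dynamics $x_{i,1}=x_{i,0}+u_i$, initial states $x_{i,0}=2a_i$, and costs $\frac14(\|u_i\|^2+\|x_{i,1}\|^2)$. Up to a constant, $F(y)=\frac12\|y-a\|^2$. Thus $y^0=a$ and $y^\star=0$.

The differences $(\delta^k,q^{k+1}-q^k)$ obey (3) with $F=\frac12\|\cdot\|^2$ and $b=0$. Inequality (7) does not depend on the initialization. Applied to these differences, it shows that
$$
R_k=\|Jy^{k+1}\|^2+\|\bar J\delta^k\|^2
$$
is nonincreasing.

The first step of (3) reads $(I+2\rho D)\delta^0=-\rho\lambda a$. Multiplying by $\delta^{0\mathsf T}$ gives $0\le2\delta^{0\mathsf T}D\delta^0\le-\lambda a^{\mathsf T}\delta^0$. Consequently,
$$
R_0=\lambda+2\lambda a^{\mathsf T}\delta^0+2\delta^{0\mathsf T}D\delta^0\le\lambda.
$$
It follows that $\|Jy^k\|^2\le\lambda$ and $\|\bar J\delta^k\|^2\le\lambda$ for all $k\ge0$.

In a locked network, the normals at each agent span $\mathbb R^d$, so $D\succeq\kappa I$. Therefore
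$$
2\kappa\|\delta^k\|^2\le\|J\delta^k\|^2+\|\bar J\delta^k\|^2\le5\lambda.
$$
The triangle inequality completes the proof.

### B. Proof of Lemma 2

(a) Composing two gadgets gives sums, and exchanging $b$ and $b'$ gives negatives. For products, apply the gadget of $M$ to the triple $(a,\ b'+M'(b-b'),\ b')$. The output is $a+MM'(b-b')$.

For the last claim, form successively
$$
a_1=a+\Pi'(b'-a),\qquad a_2=a+\Pi'(b-a),\qquad a_3=a_1+S(a_2-a_1).
$$
Then $a_3=a+\Pi'(b'-a)+S\Pi'(b-b')$. Since $\Pi\Pi'=0$,
$$
a+\Pi(a_3-a)=a+\Pi S\Pi'(b-b').
$$

(b) Fix a basis. A follower coupled to $b$ along $e_\alpha$, and to $a$ along the other basis vectors, has state $a+E_{\alpha\alpha}(b-a)$. Thus $E_{\alpha\alpha}\in\mathcal S$.

Let $f=\sum_\beta f_\beta e_\beta\in\mathcal D$ have $f_\alpha\ne0$. Replacing $e_\alpha$ by $f$ gives another basis, so $S=h_\alpha f^{\mathsf T}/f_\alpha\in\mathcal S$. Part (a), with $\Pi=E_{\alpha\alpha}$ and $\Pi'=E_{\beta\beta}$, yields
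$$
(f_\beta/f_\alpha)E_{\alpha\beta}\in\mathcal R\qquad\text{if }\alpha\ne\beta\text{ and }f_\alpha f_\beta\ne0. \tag{8}
$$
Multiplying (8) by its counterpart with $\alpha$ and $\beta$ exchanged gives $E_{\alpha\alpha}\in\mathcal R$.

If there is no singleton component, the exchange graph has no isolated vertex, so this applies to every $\alpha$. Summing over $\alpha$ gives $I\in\mathcal R$.

(c) In each component, choose a basis, two vectors $f,f'$, and positions $\alpha,\beta$ as in Fact 1. The number
$$
t=\frac{f_\beta f'_\alpha}{f_\alpha f'_\beta}
$$
is different from $0$ and $1$.

If $t=-1$, exchange $e_\alpha$ and $f$. At the new positions $(f,e_\beta)$, the vectors $e_\alpha$ and $f'$ have coordinates
$$
(1/f_\alpha,\ -f_\beta/f_\alpha)\quad\text{and}\quad(f'_\alpha/f_\alpha,\ (1-t)f'_\beta).
$$
The new ratio is $t/(t-1)=1/2$. We may therefore assume $|t|\ne1$.

Use the union of these bases as a basis of $\mathbb R^d$. By (8) and closure under products, both $tE_{\alpha\alpha}$ and $t^{-1}E_{\alpha\alpha}$ belong to $\mathcal R$. A suitable even power of one of them equals $\theta E_{\alpha\alpha}$ with $0<\theta\le1/6$.

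If $\alpha'$ is adjacent to $\alpha$ in the exchange graph, (8) supplies $\nu E_{\alpha'\alpha}$ and $\nu^{-1}E_{\alpha\alpha'}$ in $\mathcal R$ for some $\nu\ne0$. Multiplying $\theta E_{\alpha\alpha}$ by these on the left and right gives $\theta E_{\alpha'\alpha'}\in\mathcal R$. By connectivity, this reaches every position of the component. Summing over all positions and components gives $\Theta$.

### C. Proof of Lemma 3

Let $x$ be arbitrary. For a hub $v$ other than the leader, let $\varrho_v$ be the vector of residuals in its gadget, and let $z_{w_1},\dots,z_{w_p}$ be its inputs.

Solving for the followers in order expresses each state as a fixed linear function of the inputs and $\varrho_v$. This function equals $g$ when all inputs equal $g$ and $\varrho_v=0$. Hence, for every follower $i$ of the gadget and every $g$,
$$
\|z_v-\Phi(z_{w_1},\dots,z_{w_p})\|\le C\|\varrho_v\|, \tag{9}
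$$
$$
\|x_i-g\|\le C\Big(\sum_j\|z_{w_j}-g\|+\|\varrho_v\|\Big). \tag{10}
$$
These inequalities remain valid when a hub is one of its own inputs.

Fix a coordinate $\alpha$ in the basis of Lemma 2. Let $\zeta^\ell\in\mathbb R^{2^\ell}$ collect the numbers $e_\alpha^{\mathsf T}z_v$ in level $\ell$. Set
$$
S_\ell=(I+K\mathcal L_\ell)^{-1}\ \text{ under (4)},\qquad S_\ell=(I-\theta_\alpha\mathcal L_\ell)^s\ \text{ under (5)}.
$$
The eigenvalues of $\mathcal L_\ell$ on $\mathbf 1^\perp$ lie in $[\gamma,6]$. Thus $S_\ell$ is symmetric, fixes $\mathbf 1$, and has norm at most $1/4$ on $\mathbf 1^\perp$. By (9), and since $\|S_\ell\|=1$,
$$
\zeta^\ell=S_\ell U_\ell\zeta^{\ell-1}+\xi^\ell,\qquad X^2:=\sum_{\ell=1}^T\|\xi^\ell\|^2\le C\|Jx\|^2.
$$

Write $\zeta^\ell=\mu_\ell\mathbf 1+\varphi^\ell$ with $\varphi^\ell\perp\mathbf 1$. The map $U_\ell$ preserves means and multiplies norms by $\sqrt2$. Therefore
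$$
\|\varphi^\ell\|\le\tfrac12\|\varphi^{\ell-1}\|+\|\xi^\ell\|,\qquad|\mu_\ell-\mu_{\ell-1}|\le2^{-\ell/2}\|\xi^\ell\|.
$$
Since $\varphi^0=0$, the first inequality gives $\sum_\ell\|\varphi^\ell\|^2\le4X^2$.

We solve the second inequality backward from the last level. The numbers $\eta_\ell=2^{\ell/2}|\mu_\ell-\mu_T|$ satisfy $\eta_T=0$ and
$$
\eta_{\ell-1}\le2^{-1/2}\big(\eta_\ell+\|\xi^\ell\|\big).
$$
Thus $\sum_\ell\eta_\ell^2\le(1+\sqrt2)^2X^2$. Adding the two estimates gives
$$
\sum_{\ell=0}^T\|\zeta^\ell-\mu_T\mathbf 1\|^2\le10X^2.
$$

Let $g$ be the mean state of the hubs in level $T$. Summing over the coordinates gives $\sum_v\|z_v-g\|^2\le C\|Jx\|^2$. Each hub fills a bounded number of input positions, so (10) yields $\sum_i\|x_i-g\|^2\le C\|Jx\|^2$. This proves (1) with $\lambda\ge1/C$.

### D. Proof of Lemma 4

Replace each agent by a path of full links with between $\Delta_0+1$ and $4(\Delta_0+1)$ agents, choosing the lengths to sum to $N$. Attach each old coupling to its own non-initial agent of the path. In the leader–follower case, attach the $d$ couplings to earlier agents to the initial agent instead.

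Every degree is now at most $2d+1$, and the leader–follower property is preserved. Each added agent brings $d$ couplings, so the redundancy is unchanged.

Let $J'$ be the new coupling matrix and $x'$ a field on the new network. Let $x_i$ be its value at the initial agent of path $i$. Since the paths have bounded length,
$$
\sum_i\sum_{j\in\text{path }i}\|x'_j-x_i\|^2\le C\|J'x'\|^2.
$$
Each old residual differs from the corresponding new one by at most two of these differences. Hence $\|Jx\|^2\le C\|J'x'\|^2$. Applying (1) to $x$ gives
$$
\min_g\sum_j\|x'_j-g\|^2\le C(1+\lambda^{-1})\|J'x'\|^2.
$$
The claim follows because $\lambda\le2\Delta_0$.

### E. Proof of Lemma 5

Let $\{e\}$ be a singleton component. On fields with every $x_i\in e^\perp$, the couplings with normal $e$ have zero residual. Since the network is locked, the other couplings have rank $(d-1)(N-1)$ on this subspace. Therefore at most $N-1+r$ couplings have normal $e$.

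Let $h$ be a unit vector orthogonal to $\mathcal D\setminus\{e\}$. Only the couplings with normal $e$ detect fields of the form $x_i=s_ih$. These couplings must therefore form a connected spanning graph.

Choose a spanning tree of this graph. Its largest branch at a centroid has a vertex set $Q$ with $(N-1)/\Delta\le|Q|\le N/2$. One tree edge and at most $r$ other couplings with normal $e$ leave $Q$.

Take $x_i=h$ on $Q$ and $x_i=0$ elsewhere. Then $\|Jx\|^2\le r+1$, while the minimum in (1) is $|Q|(1-|Q|/N)\ge(N-1)/(2\Delta)$.

### F. Proof of Lemma 6

Let $\mathcal C$ be a unimodular component, and let $\tilde e$ denote its vectors after the rescaling in Definition 2. Let $W$ be the orthogonal complement of $\operatorname{span}(\mathcal D\setminus\mathcal C)$. The set
$$
\Gamma=\{g\in W:\ \tilde e^{\mathsf T}g\in\mathbb Z\text{ for all }e\in\mathcal C\}
$$
is a full lattice in $W$. Fix a lattice basis $g_1,\dots,g_{d_0}$, where $d_0\le d$. Let $G$ be the largest norm of a vector in this basis, and let $\delta$ be the smallest norm of a nonzero lattice vector.

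Call the couplings from a follower to earlier agents its *own* couplings. For an agent $v$ and $g\in W$, let $x^{v,g}$ be the unique field that vanishes before $v$, equals $g$ at $v$, and has zero residual on the own couplings of every later agent. It is linear in $g$, and $\|Jx^{v,g}\|^2\le d\|g\|^2$.

*The field $x^{v,g}$ takes values in $\Gamma$ when $g\in\Gamma$.* The normals of a follower's own couplings consist of a basis of $\operatorname{span}\mathcal C$ and a basis of $\operatorname{span}(\mathcal D\setminus\mathcal C)$. Suppose all earlier states lie in $\Gamma$. The couplings of the second kind place the follower's state in $W$. Those of the first kind give it integer products with a rescaled basis of $\operatorname{span}\mathcal C$, and hence with every $\tilde e$, by unimodularity. The claim follows by induction.

Set
$$
M=\frac{4dG^2}{\delta^2\lambda}.
$$
If $M\ge N$, the lemma holds, so assume $M<N$. By (1), for each field $x^{v,g_a}$, all but at most $M$ agents lie at distance less than $\delta/2$ from a common point. These agents share one lattice value. Thus each such field has either at most $M$ or at least $N-M$ nonzero entries.

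Call $v$ *quiet* if every field $x^{v,g_a}$, $a=1,\dots,d_0$, has at most $M$ nonzero entries. The leader is not quiet, since its fields are nonzero constants. Let $v$ be the last agent that is not quiet, and choose $x=x^{v,g_a}$ with at least $N-M$ nonzero entries.

Obtain $x'$ from $x$ by setting its value at $v$ to zero. Then $x'$ vanishes up to and including $v$. Its residuals are confined to the own couplings of the later neighbors of $v$.

Go through these neighbors $w$ in order. The current field vanishes before $w$. Subtract $x^{w,g_w}$, where $g_w\in W$ is the current value at $w$. At the end, the field is zero. Hence $x'$ is a sum of at most $\Delta$ fields $x^{w,g_w}$ with $w$ quiet.

By linearity in $g_w$, each of these fields has at most $d_0M$ nonzero entries. Therefore $N-M\le1+\Delta d_0M$, and
$$
\lambda\le\frac{4dG^2(\Delta d+1)}{\delta^2(N-1)}.
$$

### G. Proof of Lemma 7

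Set $N_0=\lfloor N/(5d+1)\rfloor$. If $N_0<4$, use a path of full links. Otherwise, let $n$ be the largest even integer not exceeding $\min\{r/d,N_0\}$ if this integer is at least $2$, and let $n=1$ if it is not. Then $n\ge c\min\{r+1,N\}$.

Let $m$ be the largest integer of the form $2^j-1$ with $nm\le N_0$. Then $nm\ge N_0/3$. Take $n$ complete binary trees with $m$ vertices each. If $n\ge2$, join their roots by $H_n$. Make every edge a full link.

The degree is at most $5d$. If $n\ge2$, the redundancy is $d(n/2+1)\le dn\le r$. If $n=1$, the network is leader–follower.

Let $E$ be the sum of $\|x_i-x_j\|^2$ over all links, so that $\kappa E\le\|Jx\|^2$. The subtrees below the edges of depth $j$ are disjoint and have at most $m2^{-j}$ vertices each. Write the displacement of each agent relative to its root as a sum over depths. The resulting field has norm at most
$$
\sum_{j\ge1}\sqrt{m2^{-j}E}=(1+\sqrt2)\sqrt{mE}.
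$$
The roots' deviations from their mean, repeated over their trees, have norm at most $\sqrt{mE/\gamma}$. The gap is therefore at least $c/m\ge cn/N$.

Finally, $(5d+1)nm\le N\le4(5d+1)nm$, so Lemma 4 applies.

### H. Proof of Theorem 3

We run Algorithm 1 with rule (5), taking the hub values in $\mathcal M$. Constants in this proof depend only on $d$.

*Hubs and gadgets.* Agents *carry* $g\in\mathcal M$ if $x_i=g(p_i)$ for each of them. A nonzero $g\in\mathcal M$ cannot vanish at $d$ affinely independent points.

A hub is now a clique of $d$ agents at fixed, affinely independent standard positions. Its $\binom d2$ couplings are independent, so their kernel has dimension $d^2-\binom d2=\binom{d+1}2$. This kernel therefore consists exactly of the carried motions.

A follower is joined to $d$ earlier agents, and these $d+1$ agents must have affinely independent positions. The last $d$ followers of a gadget form its output hub. Realizability and the sets $\mathcal S$ and $\mathcal R$ are defined as before, now for linear maps on $\mathcal M$. Lemma 2(a) uses only composition and remains valid.

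*Transport.* Suppose $d$ agents at affinely independent positions carry $g$. Append $d$ followers at generic positions, followed by $d$ followers at any prescribed affinely independent positions. Join each to its $d$ predecessors in this sequence.

Every $d+1$ consecutive positions are affinely independent. With zero residuals, all these followers carry $g$, and the last $d$ form a clique. Thus we can move a carried motion to any affinely independent $d$ positions.

*Projections.* Let $o_0,\dots,o_d$ be affinely independent points. Let $h\in\mathcal M$ be a nonzero rotation vanishing at $o_1,\dots,o_{d-1}$, and define
$$
\psi(g)=(o_d-o_0)^{\mathsf T}g(o_0)=(o_d-o_0)^{\mathsf T}g(o_d).
$$
The vector $h(o_d)$ is nonzero and orthogonal to $o_d-o_j$ for $1\le j<d$. Hence $\psi(h)\ne0$.

Transport $a$ to agents at $o_1,\dots,o_{d-1}$ and $b$ to an agent at $o_0$, completing each target tuple generically. Add a follower at $o_d$ joined to these $d$ agents. The motion
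$$
a'=a+h\,\frac{\psi(b-a)}{\psi(h)}
$$
agrees with $a$ at $o_1,\dots,o_{d-1}$ and satisfies $\psi(a')=\psi(b)$. The agents at $o_1,\dots,o_d$ therefore carry $a'$. Transporting $a'$ to a hub shows that
$$
h\psi/\psi(h)\in\mathcal S. \tag{11}
$$

*Scalar multiples.* Fix a simplex with vertices $s_0,\dots,s_d$. For an edge $\alpha=\{i,j\}$, let $\psi_\alpha(g)=(s_j-s_i)^{\mathsf T}g(s_i)$, with either orientation. Let $h_\alpha$ be the rotation vanishing at the other $d-1$ vertices, normalized so that $\psi_\alpha(h_\alpha)=1$.

Every edge $\beta\ne\alpha$ contains a vertex at which $h_\alpha$ vanishes, so $\psi_\beta(h_\alpha)=0$. The $\binom{d+1}2$ pairs $(h_\alpha,\psi_\alpha)$ thus form dual bases. Set $E_{\alpha\beta}=h_\alpha\psi_\beta$. By (11), $E_{\alpha\alpha}\in\mathcal S$.

Take $\alpha=\{i,j\}$ and $\beta=\{i,k\}$ with $k\ne j$, both oriented away from $i$. For any real $t$, apply (11) with $o_0=s_i$, with $o_d=s_j+t(s_k-s_i)$, and with the remaining vertices as $o_1,\dots,o_{d-1}$. These points are affinely independent, so $h_\alpha(\psi_\alpha+t\psi_\beta)\in\mathcal S$.

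Lemma 2(a) now gives $tE_{\alpha\beta}\in\mathcal R$ for all real $t$ and all distinct edges that share a vertex. Since $d\ge2$, every edge has such a neighbor. Products and sums give $\Theta=I/6\in\mathcal R$.

*The cascade.* Run Algorithm 1 with this $\Theta$, starting from one hub $K_d$. Every further agent is joined to $d$ distinct earlier agents. The graph is simple, has bounded degree, and has $\binom d2+d(N-d)=dN-\binom{d+1}2$ edges.

For an arbitrary field $x$, let $z_v\in\mathcal M$ be the least-squares fit to $x$ on hub $v$. The fitting error is bounded by a constant times the norm of the residuals inside that hub.

Enlarge $\varrho_v$ to include the residuals inside the input hubs of $v$. Each residual still occurs in a bounded number of the $\varrho_v$. Then (9) holds, and (10) holds with $x_i-g$ replaced by $x_i-g(p_i)$. The rest of Appendix C, in the coordinates $\psi_\alpha$, gives
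$$
\min_{g\in\mathcal M}\sum_i\|x_i-g(p_i)\|^2\le C\|Jx\|^2,
$$
uniformly in the height. The rigidity eigenvalue is therefore at least $1/C$.

Nonadjacent agents may share positions in this construction. Since adjacent agents do not, the eigenvalue is continuous in the positions. A small perturbation makes all positions distinct while keeping it at least $1/(2C)$.
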